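# A Sharp Minimax Threshold for Recovering Simple Eigenvalues of Large Nonsquare Matrix Pencils from Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine when a simple eigenvalue of a large $m\times n$ pencil can be recovered from noisy data. The pencil is bounded, $m/n$ stays in a compact subset of $(1,\infty)$, and the entries carry independent complex Gaussian noise of variance $\tau^2\asymp 1/n$. The eigenvalue has a bounded condition number, and the nonzero singular values $s_i$ of the normalized pencil at the eigenvalue are bounded away from zero. Recovery is governed by
$$\rho=\tau^2\Big(\sum s_i^{-2}+\sqrt{(m-n)\sum s_i^{-4}}\Big).$$
If $\rho\le1-\varepsilon$, a new algorithm attains the optimal error $O(n^{-1/2})$ in probability. It uses $O(n)$ singular value decompositions and needs neither the noise level nor the number of eigenvalues. If $\rho\ge1+\varepsilon$, then for every such list $(s_i)$ no estimator is uniformly consistent over the pencils with these singular values and a sufficiently large fixed bound on their conditioning. We also show that the minimal perturbation approach with a fixed number of eigenpairs can be inconsistent at arbitrarily small noise levels, and we compute its leading bias when the eigenvalues split off orthogonally.

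**Keywords** Generalized eigenvalue · Nonsquare pencils · Minimal perturbation · Phase transition · Dyson Brownian motion

**Mathematics Subject Classification** 15A22 · 65F15 · 60B20 · 62C20

## 1 Introduction

Let $A,B\in\mathbb C^{m\times n}$ with $m>n$. A number $\lambda$ is an eigenvalue of the nonsquare pencil $A-\lambda B$ if $(A-\lambda B)\mathbf v=0$ for some $\mathbf v\ne0$. This system is overdetermined, so a generic perturbation removes every eigenvalue. Boutry et al. [1] proposed to restore the eigenvalues by perturbing the data as little as possible. In the form given by Chu and Golub [2], with a parameter $1\le l\le n$, the problem is

$$\left\{\begin{array}{ll}\inf&\|A-\hat A\|^2+\|B-\hat B\|^2\\ \text{subject to}&\hat A\mathbf v_j=\hat\lambda_j\hat B\mathbf v_j,\quad j=1,\dots,l,\\ &\hat\lambda_1,\dots,\hat\lambda_l\text{ distinct},\quad \mathbf v_1,\dots,\mathbf v_l\text{ linearly independent}.\end{array}\right.\tag{1.1}$$

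An algorithm for $l=1$ was given in [1], and Ito and Murota [3] solved the case $l=n$ by total least squares. Kressner et al. [4] studied a variant in the spectral norm. Li et al. [5] then developed a Riemannian conjugate gradient method for every $l$ and proved that its iterates have a stationary accumulation point.

These works concern the solution of the optimization problem. Its purpose is seen in the experiments of [1,3,5], where complex Gaussian noise is added to a pencil $A_0-\lambda B_0$ and the computed eigenvalues are compared with the original ones. The contour plots in [5] also show the minima of $\sigma_{\min}(A-\lambda B)$ disappearing as the noise grows. Two questions arise. Does an exact solution of (1.1) recover the original eigenvalues? How much noise can any method tolerate? For fixed $n$ and $m\to\infty$, the consistency of total least squares is classical [6]. We know of no answer to either question when $m$ and $n$ are both large.

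In this paper we study both questions when $m-n$ is comparable to $n$ and the noise has variance $t/n$. The spectral norm of the noise is then of order $\sqrt t$, so normwise perturbation bounds do not tend to zero. Our main contributions are as follows.

1. We prove that the minimal perturbation approach is inconsistent in general for every fixed $l$. For small $t$, and for pencils whose eigenvalues split off orthogonally, the global minimizers of (1.1) have an explicit bias of order $t^2$, which need not vanish as $n\to\infty$ (Theorem 3.1).
2. We propose a corrected objective. The resulting algorithm finds a uniformly simple eigenvalue of a bounded pencil with the optimal error $O(n^{-1/2})$ whenever $\rho\le1-\varepsilon$. Nothing is assumed about the other eigenvalues (Theorem 4.1).
3. We prove that the threshold $\rho=1$ is sharp in the minimax sense. Take any list of singular values, bounded above and below, with $\rho\ge1+\varepsilon$. Over the pencils with this list and a sufficiently large fixed bound on their conditioning, no procedure can distinguish the eigenvalue $0$ from the eigenvalue $\infty$ much better than by guessing (Theorem 5.1).

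The closest earlier results concern a single noisy matrix. Its limiting spectrum was found by Dozier and Silverstein [7], and its outliers were studied by Loubaton and Vallet [8] and Capitaine [9]. The inequality $\rho<1$ is the outlier condition of [9] for a zero singular value, a transition of the type discovered in [10]. That condition describes one statistic of one matrix. It does not locate the eigenvalue of a pencil, and it does not exclude other statistics.

The bias in Theorem 3.1 is an incidental parameter effect in the sense of [11]. Our correction follows the idea of the random matrix corrections to MUSIC and ESPRIT [12,13]. Impossibility results such as [14,15] compare a low-rank alternative with a Gaussian null distribution. Here both hypotheses contain an arbitrary signal of rank at least $n-1$, so we use a different method. We borrow the coupling of Dyson Brownian motions from [16,17] and the use of Nash-type estimates for their differences from [18]. We localize these estimates in space and time, so that no regularity is needed away from the lower edge of the spectrum.

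The paper is arranged as follows. Section 2 describes the model and the singular values of a noisy matrix. Section 3 computes the bias of (1.1). The corrected algorithm is given in Sect. 4, and the lower bound in Sect. 5. Section 6 contains concluding remarks, and the longer proofs are in Sect. 7.

**Notation** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $M^H$, $M^\dagger$ for the conjugate transpose and pseudoinverse. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on a parameter $\varepsilon\in(0,1)$, and $n$ is large in terms of $\varepsilon$. Lemmas may be applied with a smaller $\varepsilon$. An event holds *with high probability* (w.h.p.) if it fails with probability $O_D(n^{-D})$ for every $D$.

## 2 The Noisy Pencil and Its Singular Values

### 2.1 The Model

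A *noise of level $t$* is an $m\times n$ matrix with independent circular complex Gaussian entries of mean zero and variance $t/n$. We observe
$$A=A_0+N_A,\qquad B=B_0+N_B,$$
where $N_A,N_B$ are independent noises of level $t$. Throughout the paper,
$$\varepsilon\le q:=\frac{m-n}{n}\le\varepsilon^{-1},\qquad \|A_0\|_2,\ \|B_0\|_2\le\varepsilon^{-1},\qquad 0<t\le\varepsilon^{-1}.\tag{2.1}$$

We use three standard facts. A noise of level $t$ has spectral norm at most $C\sqrt t$ w.h.p. A 1-Lipschitz function of the noise is within $n^{-1/3}$ of its mean w.h.p. Finally, the Poincaré inequality $\operatorname{Var}F\le(t/n)\,\mathbb E\|\nabla F\|^2$ holds.

On the Riemann sphere define the normalized pencil and the chordal distance by
$$L(\lambda)=\frac{A-\lambda B}{\sqrt{1+|\lambda|^2}},\quad L(\infty)=B,\qquad d(\lambda,\lambda')=\frac{|\lambda-\lambda'|}{\sqrt{(1+|\lambda|^2)(1+|\lambda'|^2)}}.$$
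Define $L_0$ from $(A_0,B_0)$ in the same way. For each $\lambda$, the difference $L(\lambda)-L_0(\lambda)$ is a noise of level $t$. Mixing $A$ and $B$ by a unitary $2\times2$ matrix rotates the sphere and preserves the law of the noise. Hence a given eigenvalue can always be moved to $0$.

For $X\in\mathbb C^{m\times n}$, let $a_1\le\dots\le a_n$ be its **squared** singular values in increasing order, and put
$$\rho(X)=\frac tn\Bigg(\sum_{i\ge2}a_i^{-1}+\sqrt{(m-n)\sum_{i\ge2}a_i^{-2}}\Bigg).\tag{2.2}$$

**Definition 2.1** An eigenvalue $\lambda_0$ of $L_0$ is *$\varepsilon$-simple* if
$$a_2(L_0(\lambda_0))\ge\varepsilon^2\qquad\text{and}\qquad\gamma:=\lim_{\lambda\to\lambda_0}\frac{\sigma_{\min}(L_0(\lambda))}{d(\lambda,\lambda_0)}\ge\varepsilon .$$

The number $\gamma$ is a reciprocal condition number. If $\lambda_0=0$ and $\mathbf v$ is a unit eigenvector, second-order perturbation theory for the isolated eigenvalue $0$ of $A_0^HA_0$ gives
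$$a_1(L_0(\lambda))=\gamma^2|\lambda|^2+O(|\lambda|^3),\qquad\gamma=\|(I-A_0A_0^\dagger)B_0\mathbf v\|.\tag{2.3}$$

### 2.2 A Deterministic Approximation

Let $\|X\|_2\le\varepsilon^{-1}$ and $Y=X+N$, where $N$ is a noise of level $t$. Let $x_1\le\dots\le x_n$ be the squared singular values of $Y$. Define
$$f(w)=\frac1n\sum_{i=1}^n\frac1{a_i-w},\qquad p=1-tf,\qquad\phi(w)=wp(w)^2+tq\,p(w),$$
$$\mathcal E=\{w\in\mathbb R\setminus\{a_1,\dots,a_n\}:\ p(w)>0,\ \phi'(w)>0\}.$$

Add independent complex Gaussian entries of variance $t/(nk)$ to $X\otimes I_k$. By [7], the distribution of the squared singular values has a limit $\mu$ as $k\to\infty$. Put
$$g(\zeta)=\int\frac{d\mu(x)}{x-\zeta},\qquad b=1+tg,\qquad\omega(\zeta)=\zeta b(\zeta)^2-tq\,b(\zeta).$$

**Lemma 2.1** (Theorem 1.3 B, D and Eq. (2.9) of [9]) *The map $\omega$ is an increasing bijection from $\mathbb R\setminus\operatorname{supp}\mu$ onto $\mathcal E$, with inverse $\phi$, and $b=1/p(\omega)$ on its domain. If $w\in\mathcal E$ and $w<a_1$, then $\operatorname{supp}\mu\subset(\phi(w),\infty)$.*

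**Lemma 2.2** *With high probability, the Hausdorff distance between $\{x_i\}$ and $\operatorname{supp}\mu$, and the Lévy distance between $\frac1n\sum\delta_{x_i}$ and $\mu$, are both at most $Cn^{-1/7}$.*

**Proof** This is a special case of [19,20]. The free model $Y_{\rm free}$ of those papers is the limit in distribution of the matrices defining $\mu$. Thus $Y_{\rm free}^HY_{\rm free}$ has distribution $\mu$ and spectrum $\operatorname{supp}\mu$. Their parameters for $Y$ satisfy $\tilde v=O(n^{-1/4})$ and $\sigma_*=O(n^{-1/2})$.

For a Gaussian matrix $Z$ of order $m$ and a Hermitian $B'$, Theorem 2.5 of [20] bounds the Hausdorff distance between the spectra of $ZZ^H+B'$ and its free model by $C(\|Z_{\rm free}\|_2+\|B'\|_2^{1/2})y+Cy^2$. The failure probability is at most $e^{-y^2/\sigma_*^2}$ whenever $y>\tilde v(\log m)^{3/4}$. Take $y=n^{-1/5}$, let $Z$ be $Y^H$ padded with zero rows, and let $B'=0_n\oplus(-I_{m-n})$. This proves the first assertion.

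Corollary 2.9 of [19] bounds the difference between the expected normalized trace of $\psi$ on a Hermitian Gaussian matrix and its trace on the free model by $C\tilde v^4\|\psi\|_{W^{6,1}}$. Apply it to the Hermitian dilation of $Y$, with $\psi(y)$ a compactly supported smoothed step in $y^2$ of width $n^{-1/7}$. The bound is $Cn^{-1}n^{6/7}$. Since every singular value is within $n^{-1/3}$ of its mean w.h.p., the second assertion follows. □

### 2.3 The Smallest Singular Value

Assume now that $a_2\ge\varepsilon^2$. Let $X_\circ$ be obtained from $X$ by raising its smallest singular value to $\sqrt{a_2}$. The subscript $\circ$ marks the objects of Sect. 2.2 belonging to $X_\circ$, and $x_1^\circ$ is the smallest squared singular value of $Y_\circ=X_\circ+N$.

Since $Y-Y_\circ$ has rank at most one, we have $x_2\ge x_1^\circ$. For the same reason, the Lévy bound for the $x_i$ in Lemma 2.2 also holds with $\mu_\circ$ in place of $\mu$.

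Define the critical level $t_c=\big(f_\circ(0)+\sqrt{qf_\circ'(0)}\big)^{-1}\in[c,C]$. Then
$$\rho(X)=\frac t{t_c}+O(n^{-1}),\qquad\phi_\circ'(0)=\Big(1-\frac t{t_c}\Big)\Big(p_\circ(0)+t\sqrt{qf_\circ'(0)}\Big).\tag{2.4}$$

Suppose also that $p_\circ(0)\ge\varepsilon/2$, which is automatic if $\rho(X)\le1-\varepsilon$. We have
$$\phi_\circ''=4p_\circ p_\circ'+tqp_\circ''+2w(p_\circ'^2+p_\circ p_\circ'').$$
Near $0$ the first term is at most $-ct$, the second is negative, and the third is $O(t|w|)$. Hence there is $\delta=\delta(\varepsilon)\le\varepsilon^2/4$ such that
$$p_\circ\ge\varepsilon/4,\qquad-Ct\le\phi_\circ''\le-ct\qquad\text{on }[-\delta,\delta].\tag{2.5}$$

**Lemma 2.3** *Under these assumptions the following statements hold, with constants independent of $t$.*

*(a) Let $w_0\in[-\delta/2,\delta]$ and $\phi_\circ'(w_0)\ge n^{-1/4}$. Then $\operatorname{supp}\mu_\circ\subset(\phi_\circ(w_0),\infty)$. With high probability $x_2\ge x_1^\circ\ge\phi_\circ(w_0)-Cn^{-1/7}$, and either*
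$$x_1\ge\phi_\circ(w_0)-Cn^{-1/7},\qquad\text{or}\qquad a_1<w_0\ \text{ and }\ |x_1-\phi_\circ(a_1)|\le Cn^{-1/7}.\tag{2.6}$$

*(b) There is $c_0>0$ such that, if $\rho(X)\le1-\varepsilon$ and $a_1\le c_0$, then $\phi_\circ(a_1)\ge\phi_\circ(0)$ and w.h.p. $x_1=\phi_\circ(a_1)+O(n^{-1/7})$. Moreover, $x_2$, $x_1^\circ$ and $\operatorname{supp}\mu_\circ$ lie to the right of $\phi_\circ(a_1)+c_0$ w.h.p.*

**Proof** (a) The assertions on $\mu_\circ$ and $x_1^\circ$ follow from Lemmas 2.1 and 2.2 for $X_\circ$.

By concavity, $\phi_\circ'\ge n^{-1/4}$ on $[-\delta,w_0]$. At the points of this interval with $|w-a_1|\ge n^{-1/3}$, the differences $p-p_\circ$, $\phi-\phi_\circ$ and $\phi'-\phi_\circ'$ are $O(n^{-1/3})$. These points therefore belong to $\mathcal E$. By Lemma 2.1, $\operatorname{supp}\mu$ lies to the right of $\phi(\min\{a_1,w_0\}-n^{-1/3})$ and avoids the image of $[a_1+n^{-1/3},w_0]$ under $\phi$. Lemma 2.2 now gives (2.6).

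(b) By (2.4) and (2.5), there is a fixed $w_0>0$ such that $\phi_\circ'\ge c$ on $[0,w_0]$ at every noise level $s\in[0,t]$. If $a_1\le w_0/2$, the alternatives in (2.6) are separated by a fixed gap.

By concentration, the deterministic number $(\mathbb E\sqrt{x_1})^2$ satisfies one of these alternatives at each level $s$. It is continuous in $s$ and satisfies the second at $s=0$. It therefore satisfies the second at $s=t$, and so does $x_1$ w.h.p. The remaining assertions follow from (a). □

## 3 The Bias of the Minimal Perturbation Approach

We consider the favorable situation in which the eigenvalues split off orthogonally and $l$ is their exact number. Fix distinct $\lambda_1,\dots,\lambda_l\in\mathbb C$, and let
$$A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_l)\oplus A_1,\qquad B_0=I_l\oplus B_1.\tag{3.1}$$
Assume that the normalized pencil $L_1$ of $(A_1,B_1)$ satisfies $\sigma_{\min}(L_1(\lambda))\ge\varepsilon$ for all $\lambda$. Put
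$$F(\lambda,w)=\frac1n\operatorname{tr}\big(L_1(\lambda)^HL_1(\lambda)-wI\big)^{-1}.$$
In this section constants may also depend on $\lambda_1,\dots,\lambda_l$.

**Theorem 3.1** *There are $t_0,C>0$ with the following property. Fix $t\in(0,t_0]$ and a positive sequence $\xi_n\to0$. With probability tending to one, every feasible point of (1.1) whose cost is within $\xi_n$ of the infimum satisfies, after reordering,*
$$\Big|\hat\lambda_j-\lambda_j-t^2q\,(1+|\lambda_j|^2)\frac{\partial F}{\partial\bar\lambda}(\lambda_j,0)\Big|\le Ct^3,\qquad j=1,\dots,l.\tag{3.2}$$

**Proof** For prescribed eigenpairs, let $Z$ have columns $(1,-\hat\lambda_j)^T\otimes\mathbf v_j/\sqrt{1+|\hat\lambda_j|^2}$. The constraint is $[\hat A\ \hat B]Z=0$, so the least cost is
$$J=\operatorname{tr}(G^{-1}M),\qquad G=Z^HZ,\quad M=Z^H[A\ B]^H[A\ B]Z.$$
We work on the convex set of noises with $\|[N_A\ N_B]\|_2\le C\sqrt t$, which has high probability.

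*Localization.* The true eigenpairs have cost $O(t)$. Thus a near-minimizer satisfies $\|[\hat A-A_0\ \ \hat B-B_0]\|_2\le C\sqrt t$. For small $t$, each of its eigenpairs then has, for some $j$, the form
$$|\hat\lambda-\lambda_j|\le C\sqrt t,\qquad\mathbf v=\mathbf e_j+\mathbf y,\quad\mathbf y\perp\mathbf e_j,\quad\|\mathbf y\|\le C\sqrt t.\tag{3.3}$$

Suppose two eigenpairs belong to the same $j$. Then
$$(\hat A-\hat\lambda\hat B)(\mathbf v-\mathbf v')=(\hat\lambda-\hat\lambda')\hat B\mathbf v'.$$
Up to an error $C\sqrt t(\|\mathbf v-\mathbf v'\|+|\hat\lambda-\hat\lambda'|)$, the two sides are $(A_0-\lambda_jB_0)(\mathbf v-\mathbf v')$ and $(\hat\lambda-\hat\lambda')\mathbf e_j$. These vectors are orthogonal, and the first has norm at least $c\|\mathbf v-\mathbf v'\|$. Hence the two eigenpairs coincide. We may therefore minimize $J$ over one pair $(\hat\lambda_j,\mathbf y_j)$ of the form (3.3) for each $j$.

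*Decoupling.* The derivatives of $J$ up to order three are bounded independently of $n$, with the data measured in the spectral norm. At zero noise and $\hat\lambda_j=\lambda_j$,
$$J=\sum_j\|L_0(\lambda_j)\mathbf y_j\|^2+O(\|\mathbf y\|^3),\qquad\mathbf y=(\mathbf y_1,\dots,\mathbf y_l).$$
The quadratic part is uniformly positive definite. So for small $t$, the function $J$ is convex in $\mathbf y$ on a ball of fixed radius.

Fix the $\hat\lambda_j$. Let $\mathbf v_j^*=\mathbf e_j+\mathbf y_j^*$ be the right singular vector of $L(\hat\lambda_j)$ for its smallest singular value. That singular value is uniformly isolated. Hence $\|\mathbf y_j^*\|\le C\sqrt t$, and $\mathbf y_j^*$ is Lipschitz in the noise and in $\hat\lambda_j$.

Change the signs of row $j$ and column $j$ in both $A$ and $B$. This preserves (3.1) and the law of the noise. For $i\ne j$ it changes the signs of $G_{ij}$ and $M_{ij}$, evaluated at $\mathbf y^*$. Extend these functions to all noises by composing with the nearest point projection onto our convex set. The extensions are Lipschitz and have mean zero, so they are $o(1)$ in probability. Lipschitz continuity makes this uniform in the $\hat\lambda_j$.

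Now $dJ=\operatorname{tr}(G^{-1}dM)-\operatorname{tr}(G^{-1}MG^{-1}dG)$. At $\mathbf y^*$, the value and the $\mathbf y$-gradient of $J$ thus agree up to $o(1)$ with those of $\sum_jM_{jj}/G_{jj}$. This is a sum of Rayleigh quotients, and its gradient vanishes at $\mathbf y^*$. Convexity and Lemma 2.3(b) give, uniformly in probability,
$$\min_{\mathbf y}J=\sum_j\sigma_{\min}^2(L(\hat\lambda_j))+o(1)=\sum_j\Phi_j(\hat\lambda_j)+o(1),$$
where
$$\Phi_j(\lambda)=tq+a\big(1-tF(\lambda,a)\big)^2-t^2qF(\lambda,a),\qquad a=\frac{|\lambda-\lambda_j|^2}{1+|\lambda|^2}.$$

*Minimization.* For small $t$, the function $\Phi_j$ is uniformly strongly convex near $\lambda_j$, and
$$\frac{\partial\Phi_j}{\partial\bar\lambda}=\frac{\lambda-\lambda_j}{1+|\lambda_j|^2}-t^2q\frac{\partial F}{\partial\bar\lambda}(\lambda_j,0)+O\big(t|\lambda-\lambda_j|+|\lambda-\lambda_j|^2\big).$$
Its minimizer is therefore within $O(t^2)$ of $\lambda_j$ and satisfies (3.2). By strong convexity, $\hat\lambda_j$ is within $o(1)$ of this minimizer. □

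**Example 3.1** Let $m=2n$, $A_1=[I\ \ 0\ \ 0]^T$, $B_1=[0\ \ 2I\ \ 0]^T$ and $\lambda_1=1$, with identity blocks of order $n-l$. Then
$$F(\lambda,0)=\frac{n-l}n\cdot\frac{1+|\lambda|^2}{1+4|\lambda|^2},\qquad\hat\lambda_1=1-\frac6{25}t^2+O(t^3).$$
Thus (1.1) is inconsistent for every fixed $l$ and every sufficiently small $t>0$, even when it is solved globally.

## 4 A Corrected Algorithm

### 4.1 The Corrected Objective

The bias arises because $x_1\approx\phi_\circ(a_1)$ depends on all the singular values of $L_0(\lambda)$. To remove this dependence, define
$$\hat g=\frac1n\sum_{i\ge2}\frac1{x_i-x_1},\qquad\Psi(Y)=\frac q{x_1}-\hat g.\tag{4.1}$$
With $\hat b=1+t\hat g$, the empirical version of $\omega(x_1)$ is
$$x_1\hat b^2-tq\hat b=x_1\hat b\,(1-t\Psi).\tag{4.2}$$
Since $\omega$ inverts $\phi$, we expect $\Psi$ to be largest, and close to $1/t$, where $a_1=0$. This requires $x_1$ to be isolated. The function $\Psi$ does not involve $t$.

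**Algorithm 4.1** Eigenvalues of a noisy nonsquare pencil

**Require:** $A,B\in\mathbb C^{m\times n}$. Set $\eta=1/\log n$.

1. Choose an $n^{-1/2}$-net of the Riemann sphere with $O(n)$ points. Compute the singular values of $L(\lambda)$ at each point.
2. Let $\mathcal G$ be the set of net points with $x_2-x_1\ge\eta$. Compute $\psi(\lambda)=\Psi(L(\lambda))$ on $\mathcal G$.
3. Keep each $\lambda\in\mathcal G$ that maximizes $\psi$ among the points of $\mathcal G$ within distance $\eta$ of it. Break ties by a fixed ordering.
4. Output the kept points with $\psi(\lambda)\ge\max_{\mathcal G}\psi-\eta^3$.

### 4.2 Convergence

The first lemma excludes false eigenvalues and needs no assumption on $a_2$ or $\rho$. The second describes $\psi$ near a true eigenvalue. Their proofs are in Appendices 7.1 and 7.2.

**Lemma 4.1** *Let $\|X\|_2\le\varepsilon^{-1}$ and $t\ge\varepsilon$. With high probability, $x_2-x_1\ge\eta$ implies*
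$$\Psi(Y)\le t^{-1}-c\eta a_1+n^{-1/40}.$$

**Lemma 4.2** *Let $t\ge\varepsilon$, and let $0$ be an $\varepsilon$-simple eigenvalue with $\rho(A_0)\le1-\varepsilon$. With high probability, $\psi(0)=t^{-1}+O(n^{-1/7})$, and throughout a disc $|\lambda|\le c$ we have*
$$x_2-x_1\ge c,\qquad-CI\preceq\nabla^2\psi\preceq-cI.$$
*Moreover, $\mathbb P\big(\|\nabla\psi(0)\|>Kn^{-1/2}\big)\le CK^{-2}+n^{-1}$ for every $K>0$.*

These lemmas give the following result, proved in Appendix 7.3.

**Theorem 4.1** *Assume (2.1) and $t\ge\varepsilon$. Let $\lambda_0$ be an $\varepsilon$-simple eigenvalue with $\rho(L_0(\lambda_0))\le1-\varepsilon$. For every $K\ge1$, the following statements hold with probability at least $1-C(K^{-2}+n^{-1})$.*

*(i) Algorithm 4.1 has exactly one output $\hat\lambda$ within distance $c$ of $\lambda_0$, and $d(\hat\lambda,\lambda_0)\le Kn^{-1/2}$.*

*(ii) Every output $\lambda$ satisfies $\sigma_{\min}(L_0(\lambda))\le C/\log n$.*

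**Remark 4.1** The rate is optimal. If $\lambda_0=0$ has unit eigenvector $\mathbf v$, then the pair $(A_0+hB_0\mathbf v\mathbf v^H,B_0)$ has the eigenvalue $h$. The Kullback–Leibler divergence between the two data distributions is $O(nh^2)$. They cannot be distinguished reliably when $h=cn^{-1/2}$.

## 5 Sharpness of the Threshold

### 5.1 The Lower Bound

Fix arbitrary numbers $\varepsilon^2\le a_2\le\dots\le a_n\le\varepsilon^{-2}$, and let $\rho$ be given by (2.2). For $\kappa>0$, let $\mathcal C_\kappa(\lambda_0)$ be the set of pencils satisfying (2.1) such that $L_0(\lambda_0)$ has squared singular values $0,a_2,\dots,a_n$ and
$$\sigma_{\min}(L_0(\lambda))\ge\kappa\,d(\lambda,\lambda_0)\qquad\text{for all }\lambda.\tag{5.1}$$
Such a pencil has $\lambda_0$ as its only eigenvalue.

If $\rho\le1-\varepsilon$ and $t\ge\varepsilon$, Theorem 4.1 applies for every fixed $\kappa$, however small. With probability tending to one the algorithm then returns a single point, and its error is $O(n^{-1/2})$ in probability, uniformly over these classes. Above the threshold this fails for every method.

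**Theorem 5.1** *For every $\varepsilon,\beta\in(0,1)$ there are $\kappa>0$ and $n_0$ with the following property. Assume (2.1), $n\ge n_0$ and $\rho\ge1+\varepsilon$. For every estimator $\hat\lambda(A,B)$, which may depend on $t$ and $a_2,\dots,a_n$, there are $\lambda_0\in\{0,\infty\}$ and a pencil in $\mathcal C_\kappa(\lambda_0)$ for which*
$$\mathbb P\big(d(\hat\lambda,\lambda_0)\ge1/\sqrt2\big)\ge\tfrac12-\beta.$$

For example, suppose all nonzero singular values equal $s$, and write $\tau^2=t/n$. To leading order the threshold is
$$s^2=\tau^2\big(n+\sqrt{n(m-n)}\big).$$

The main step concerns one matrix. Let $X_\theta$ be the $m\times n$ diagonal matrix with diagonal $\theta,\sqrt{a_2},\dots,\sqrt{a_n}$. Let $Q_\theta$ be the joint law of the singular values of $X_\theta+N$, where $N$ is a noise of level $t$.

**Proposition 5.1** *There are $\theta_0,C>0$, depending only on $\varepsilon$, such that for $\rho\ge1+\varepsilon$ and large $n$,*
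$$d_{\rm TV}(Q_0,Q_\theta)\le C\theta\qquad(0\le\theta\le\theta_0).$$

A direct comparison of the two Gaussian matrices gives only $C\theta\sqrt n$. We remove the factor $\sqrt n$ by adding the noise gradually. After the critical level, the initial displacement $\theta$ has spread over a positive fraction of the singular values, and the remaining noise hides it.

### 5.2 The Flow of the Singular Values

For fixed $n$, the law $Q_\theta$ is continuous in total variation as a function of $\theta,a_2,\dots,a_n$. We may therefore assume $0<\theta^2<a_2<\dots<a_n$.

Let $W_s$ be a matrix Brownian motion which at time $s$ is a noise of level $s$. The singular values $0<\sigma_1<\dots<\sigma_n$ of $X_\theta+W_s$ never collide or vanish, and satisfy
$$d\sigma_i=\frac{d\mathsf B_i}{\sqrt{2n}}+\frac1{2n}\Bigg[\frac{m-n+\frac12}{\sigma_i}+\sum_{j\ne i}\Big(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Big)\Bigg]ds,\tag{5.2}$$
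where the $\mathsf B_i$ are independent standard Brownian motions. This is the equation of [21] written for the square roots of the eigenvalues.

We solve (5.2) with the same $\mathsf B_i$ for all $\theta$. The noise is additive and the drift is smooth in the open chamber $0<\sigma_1<\dots<\sigma_n$. The solution is thus differentiable in $\theta$ whenever its path stays in that chamber. By Fubini's theorem this holds almost surely for almost every $\theta$.

The drift is the gradient of a concave function, so the solution is 1-Lipschitz in $\theta$. Consequently, with $u=\partial\sigma/\partial\theta$, we have almost surely
$$\sigma^\theta(s)-\sigma^{\theta'}(s)=\int_{\theta'}^{\theta}u^{\vartheta}(s)\,d\vartheta.\tag{5.3}$$
Put $c^{\pm}_{ij}=1/\big(2n(\sigma_i\pm\sigma_j)^2\big)$. Then $u(0)=\mathbf e_1$ and
$$\dot u_i=-\frac{m-n+\frac12}{2n\sigma_i^2}u_i-\sum_{j\ne i}c^-_{ij}(u_i-u_j)-\sum_{j\ne i}c^+_{ij}(u_i+u_j).\tag{5.4}$$
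Since $(\operatorname{sgn}u_i\pm\operatorname{sgn}u_j)(u_i\pm u_j)\ge0$, we have $\|u(s)\|_1\le1$. Define
$$\mathcal D(v)=\sum_{i<j}c^-_{ij}(v_i-v_j)^2.$$

Write $\phi_s$ for $\phi_\circ$ at noise level $s$. Neither $\phi_s$ nor $t_c$ depends on $\theta$. For a constant $r>0$, put
$$T=t_c+2r,\qquad\Gamma(s,\sigma)=\frac{\max\{\sigma^2-\phi_s(0),\,s-t_c\}}r,\qquad\mathcal T_s=\{i:1\le\Gamma(s,\sigma_i(s))\le2\}.$$
The region $\Gamma<1$ will contain the smallest singular value for as long as it is isolated. We need control of the spectrum only in the surrounding layer $1\le\Gamma\le2$. The next two lemmas assume $\rho\ge1+\varepsilon$ and are proved in Appendices 7.4 and 7.5.

**Lemma 5.1** *There are $r,\theta_0>0$, depending only on $\varepsilon$, with $T+r\le t$ and $\theta_0^2\le r<\varepsilon^2$, such that the following holds. For each $0<\theta\le\theta_0$, $0<s\le T$ and $n^{-1/20}\le h\le r$, w.h.p.*
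$$\sum_{i\in\mathcal T_s}v_i^2\le C\Big(h^{1/2}\mathcal D(v)+\frac{\|v\|_1^2}{nh^{3/2}}\Big)\qquad\text{for all }v\in\mathbb R^n.\tag{5.5}$$

**Lemma 5.2** *Uniformly in $0<\theta\le\theta_0$, we have $\mathbb E\|u(T)\|^2\le C/n$.*

### 5.3 Proof of the Lower Bound

**Proof of Proposition 5.1** By (5.3) and Lemma 5.2,
$$\mathbb E\|\sigma^\theta(T)-\sigma^{\theta'}(T)\|\le C|\theta-\theta'|\,n^{-1/2}.$$
Given $\sigma(T)$, the singular values at time $t$ are distributed as those of $\operatorname{diag}\sigma(T)$ plus a noise of level $t-T\ge r$. If the means of two such Gaussian matrices differ by $E$, Pinsker's inequality bounds their total variation distance by $\sqrt{n/r}\,\|E\|$. Averaging over the coupling gives $d_{\rm TV}(Q_\theta,Q_{\theta'})\le C|\theta-\theta'|$. Let $\theta'\to0$. □

**Proof of Theorem 5.1** Choose a fixed $\theta\in(0,\theta_0]$ with $2C\theta\le\beta$, where $C$ is from Proposition 5.1. Let $U_1,U_2,V_1,V_2$ be independent Haar unitary matrices. The first prior is
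$$A_0=U_1X_0V_1^H,\qquad B_0=U_2X_\theta V_2^H,$$
and the second is obtained by exchanging $A_0$ and $B_0$.

Under either prior, $A$ and $B$ are independent and bi-unitarily invariant. Their singular values have the law $Q_0\otimes Q_\theta$ or $Q_\theta\otimes Q_0$. The two laws of $(A,B)$ are therefore within total variation distance $\beta$. Since $d(\lambda,0)^2+d(\lambda,\infty)^2=1$, the two averaged error probabilities of $\hat\lambda$ sum to at least $1-\beta$.

It remains to show that the first prior lies in $\mathcal C_\kappa(0)$ with probability tending to one. The second prior is symmetric. Condition on $A_0$ and $V_2$, and let $\mathbf v_0$ span $\ker A_0$. Every unit vector $\mathbf v$ lies in $\operatorname{span}\{\mathbf v_0,\mathbf y\}$ for some unit $\mathbf y\perp\mathbf v_0$, and then $A_0\mathbf v\in\mathbb CA_0\mathbf y$. Thus (5.1) follows if
$$\|B_0\mathbf v-zA_0\mathbf y\|\ge\kappa\tag{5.6}$$
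for all such $\mathbf v,\mathbf y$ and all $z\in\mathbb C$.

For $|z|\ge2\varepsilon^{-2}$ and $\kappa\le1$, (5.6) is automatic. The remaining triples $(\mathbf v,\mathbf y,z)$ have a $\kappa$-net of size at most $(C/\kappa)^{2n+4}$. At each net point, $B_0\mathbf v$ is uniform on a sphere in $\mathbb C^m$ of radius at least $\theta$. It lies in a given ball of radius $C\kappa$ with probability at most $(C'\kappa/\theta)^{2m-1}$. Hence (5.6) fails with probability at most
$$(C/\kappa)^{2n+4}(C'\kappa/\theta)^{2m-1}.$$
Since $m\ge(1+\varepsilon)n$, this tends to zero for a sufficiently small $\kappa=\kappa(\varepsilon,\beta)$. □

## 6 Concluding Remarks

We have studied the recovery of uniformly simple eigenvalues of bounded nonsquare pencils under complex Gaussian noise, with $m-n$ comparable to $n$. The minimax threshold is $\rho=1$. Below it, Algorithm 4.1 attains the optimal rate, whereas the global solution of (1.1) with fixed $l$ can remain biased.

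The lower bound concerns the worst pencil with given singular values at its eigenvalue. It does not exclude recovery for $\rho>1$ when more structure is known. Theorem 3.1 makes no assertion when $l$ grows with $n$, and in particular none about $l=n$. Real noise, multiple eigenvalues and the regime $m-n=o(n)$ are not treated. The thresholds in Algorithm 4.1 were chosen for the proofs, and we have not tested its performance at moderate sizes.

## 7 Appendix

### 7.1 Proof of Lemma 4.1

**Proof** Work on the event of Lemma 2.2, with $x_n\le C$, and suppose $x_2-x_1\ge\eta$. Put $h=n^{-1/30}$ and $\zeta=x_1+h$. Then $\zeta$ is at distance at least $h/2$ from $\operatorname{supp}\mu$ and from every $x_i$. Some point of $\operatorname{supp}\mu$ lies to its left. Lemma 2.1 therefore gives $\omega(\zeta)>a_1$.

On both supports, $x\mapsto(x-\zeta)^{-1}$ agrees with a function of Lipschitz constant $O(h^{-2})$. The Lévy bound yields
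$$g(\zeta)=\hat g+O\big(n^{-1/7}h^{-2}+(nh)^{-1}+h\eta^{-2}\big)=\hat g+O(h\eta^{-2}).$$
Since $1\le\hat b\le C/\eta$, it follows that
$$\hat b\,(x_1\hat b-tq)\ge a_1-Ch\eta^{-3}.$$
In particular, $tq/2\le x_1\hat b\le C/\eta$. Dividing by $x_1\hat b$ and using (4.2) gives $1-t\Psi\ge c\eta a_1-Ch\eta^{-3}$, which proves the lemma. □

### 7.2 Proof of Lemma 4.2

**Proof** *The value and the Hessian.* In the situation of Lemma 2.3(b), the fixed gap and the Lévy bound give $\hat g=g_\circ(\phi_\circ(a_1))+O(n^{-1/7})$. By Lemma 2.1, $\hat b=1/p_\circ(a_1)+O(n^{-1/7})$. Since $1-t\Psi=\hat b-tq/x_1$, we obtain w.h.p.
$$\Psi(Y)=\frac1t-\frac{a_1}{t\,(a_1p_\circ(a_1)+tq)}+O(n^{-1/7}).$$
By Weyl's inequality this applies to $X=L_0(\lambda)$ for $|\lambda|\le c$. Using (2.3), for each such $\lambda$ we have w.h.p.
$$\psi(\lambda)=\frac1t-\frac{\gamma^2}{t^2q}|\lambda|^2+O(|\lambda|^3+n^{-1/7}).\tag{7.1}$$

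Let $\bar x=\phi_\circ(0)\ge c$, computed for $A_0$. Put $c_1=\frac15\min\{c_0,\bar x\}$ and
$$\Omega=\{Y:\ \|Y\|_2<C,\ |x_1-\bar x|<c_1,\ x_2>\bar x+4c_1\}.$$
With high probability, $\Omega$ contains a spectral norm ball of fixed radius about $A$.

On $\Omega$, the eigenvalue $x_1$ and the normalized trace $\hat g$ of its reduced resolvent extend to bounded analytic functions of $Y^HY$ on spectral norm balls of fixed radius. By Cauchy's estimates,
$$|D^k\Psi(Y)[E_1,\dots,E_k]|\le C\prod_i\|E_i\|_2\qquad(Y\in\Omega,\ k\le3).\tag{7.2}$$
Hence the third derivatives of $\psi$ are bounded on a fixed disc. Second differences in (7.1), with step $n^{-1/21}$, give
$$\nabla^2\psi(0)=-\frac{2\gamma^2}{t^2q}I+O(n^{-1/21}).$$
This proves the first assertions.

*A smooth extension.* Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(x)=x$ for $|x-\bar x|\le c_1$ and $\varphi(x)=0$ for $|x-\bar x|\ge2c_1$. Choose $S\in C_c^\infty(\mathbb R^2)$ so that, for $|x-\bar x|\le c_1$,
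$$S(x,y)=\begin{cases}q/x,&|y-\bar x|\le c_1,\\ q/x-(y-x)^{-1},&\bar x+4c_1\le y\le C^2.\end{cases}$$
Then
$$\widetilde\Psi(Y)=\frac1n\sum_iS\Big(\sum_j\varphi(x_j),\,x_i\Big)$$
equals $\Psi$ on $\Omega$. It is bounded and depends only on the singular values. As it is built from traces of smooth functions, its first three derivatives are $O(n^C)$ everywhere.

Put $\overline\Psi(X)=\mathbb E\widetilde\Psi(X+N)$. By (7.2), its second derivatives are bounded on a fixed spectral norm ball about $A_0$.

*The mean.* We claim that
$$\overline\Psi(X)=t^{-1}+O(n^{-1})\qquad\text{if }\|X-A_0\|_2\le c\text{ and }a_1(X)=0.\tag{7.3}$$
We may assume that the first column of $X$ is zero. Write $Y=[\mathbf y\ \ Y']$, where $\mathbf y$ is pure noise and is independent of $Y'$. Put
$$R(x)=(xI-Y'Y'^H)^{-1},\qquad\Delta(x)=\mathbf y^HR(x)\mathbf y-\frac tn\operatorname{tr}R(x),\qquad x_*=\mathbb Ex_1.$$
The matrix $Y'$ consists of columns of $Y_\circ$, so its squared singular values are at least $x_1^\circ$. By Lemma 2.3(b), w.h.p. the segment between $x_1$ and $x_*$ is at distance at least $c$ from the spectrum of $Y'Y'^H$.

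Since $YY^H=Y'Y'^H+\mathbf y\mathbf y^H$, we have $\mathbf y^HR(x_1)\mathbf y=1$. Interlacing gives $\frac1n\operatorname{tr}R(x_1)=\Psi(Y)+O(n^{-1})$. Thus, w.h.p.,
$$1-t\Psi(Y)=\Delta(x_*)+\Delta'(x_*)(x_1-x_*)+O\big((x_1-x_*)^2+n^{-1}\big).$$
Condition on any $Y'$ with $\|R(x_*)\|_2\le C$. Then $\Delta(x_*)$ and $\Delta'(x_*)$ have mean zero and variance $O(n^{-1})$. Also $\operatorname{Var}x_1=O(n^{-1})$ by the Poincaré inequality. Taking expectations and using the Cauchy–Schwarz inequality proves (7.3). The exceptional events contribute $O(n^{-D})$.

*The gradient.* Let $\mathbf v$ be a unit vector in $\ker A_0$. Given $\|E\|_2\le C$, write $E=E_1+E_2$ with $E_2=E\mathbf v\mathbf v^H$.

Right multiplication by $I-2\mathbf v\mathbf v^H$ shows that $\overline\Psi(A_0+hE_2)$ is even in $h$. Its derivative at $0$ therefore vanishes. The matrices $A_0+hE_1$ annihilate $\mathbf v$. Applying (7.3) at $h=0$ and $h=n^{-1/2}$, and using the bound on second derivatives, gives $D\overline\Psi(A_0)[E_1]=O(n^{-1/2})$.

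Put $\tilde\psi(\lambda)=\widetilde\Psi(L(\lambda))$. Since $\mathbb E\tilde\psi(\lambda)=\overline\Psi(L_0(\lambda))$, we conclude that $\mathbb E\nabla\tilde\psi(0)=O(n^{-1/2})$. The components of $\nabla\tilde\psi(0)$ are $-D\widetilde\Psi(A)[B]$ and $-D\widetilde\Psi(A)[iB]$. By (7.2) and the Poincaré inequality, they have variance $O(n^{-1})$. Since $\tilde\psi=\psi$ near $0$ w.h.p., Chebyshev's inequality completes the proof. □

### 7.3 Proof of Theorem 4.1

**Proof** Move $\lambda_0$ to $0$. Except with probability $O(n^{-1})$, the following hold together: the bounds of Lemma 4.2, the bound of Lemma 4.1 at all net points, and a small fixed bound on $\|\nabla\psi(0)\|$.

On this event all net points in the disc of Lemma 4.2 belong to $\mathcal G$. The function $\psi$ has an interior maximizer $\lambda^*$ in this disc, and
$$|\lambda^*|\le C\|\nabla\psi(0)\|,\qquad c|\lambda-\lambda^*|^2\le\psi(\lambda^*)-\psi(\lambda)\le C|\lambda-\lambda^*|^2.$$

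Consider a net point $\lambda$ in the disc of half the radius with $|\lambda-\lambda^*|\ge C'n^{-1/2}$. Move it towards $\lambda^*$ by $h=\min\{\eta/2,|\lambda-\lambda^*|\}$. By concavity this increases $\psi$ by at least $ch|\lambda-\lambda^*|$. Rounding to the net loses at most $Cn^{-1/2}|\lambda-\lambda^*|$. For large $C'$, the point $\lambda$ is therefore discarded in step 3.

The remaining net points of the smaller disc are within distance $\eta$ of each other. Hence the best net point $\hat\lambda$ of the disc is the only one kept there. It satisfies
$$|\hat\lambda|\le C(\|\nabla\psi(0)\|+n^{-1/2}),\qquad\psi(\hat\lambda)\ge t^{-1}-Cn^{-1/7}.$$
By Lemma 4.1, $\max_{\mathcal G}\psi\le t^{-1}+n^{-1/40}$, so $\hat\lambda$ passes step 4. The gradient bound of Lemma 4.2 now gives (i).

Every output satisfies $\psi\ge t^{-1}-2\eta^3$. Lemma 4.1 then gives $a_1(L_0(\lambda))\le C\eta^2$, which is (ii). □

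### 7.4 Proof of Lemma 5.1

**Proof** All deterministic quantities below are taken at level $s$. By the Cauchy–Schwarz inequality $f_\circ'(0)\ge f_\circ(0)^2$, so $t_cf_\circ(0)\le(1+\sqrt q)^{-1}$. Thus $p_\circ(0)\ge c$ for $s\le t_c+c$, and Sect. 2.3 applies at these levels.

By (2.4) and (2.5), there is $r_1>0$ such that for $|s-t_c|\le r_1$ the function $\phi_s$ has a critical point $w_s\in[-\delta/4,\delta/4]$ with $\phi_s''(w_s)\le-c$. The sign of $w_s$ is that of $t_c-s$. Put $E_s=\phi_s(w_s)$, so that $E_s\ge\phi_s(0)\ge c$.

*The density near $E_s$.* The function $\phi_s$ is analytic and uniformly bounded for $|w|\le\varepsilon^2/2$. On a disc of fixed radius about $w_s$ we can therefore write $\phi_s=E_s-\xi^2$, where $\xi$ is conformal, real on the real axis, and $c\le\xi'(w_s)\le C$. For real $\zeta<E_s$ near $E_s$, Lemma 2.1 gives
$$\omega_\circ(\zeta)=\xi^{-1}\big(-\sqrt{E_s-\zeta}\big),\qquad1+sg_\circ(\zeta)=\frac1{p_\circ(\omega_\circ(\zeta))}.$$
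Both identities continue analytically to the upper half of a disc of fixed radius about $E_s$. For some fixed $r_2>0$ and all $x\in[E_s,E_s+r_2]$, the boundary values satisfy
$$\operatorname{Im}g_\circ(x)=\frac{\operatorname{Im}f_\circ(\omega_\circ(x))}{|p_\circ(\omega_\circ(x))|^2}\ge c\operatorname{Im}\omega_\circ(x)\ge c\sqrt{x-E_s}.$$
By Stieltjes inversion and the Lévy bound, w.h.p. every interval in $[E_s,E_s+r_2]$ of length $h\ge n^{-1/20}$ contains at least $cnh^{3/2}$ of the points $x_i=\sigma_i(s)^2$.

*The choice of constants.* Let $c_0$ be the constant of Lemma 2.3(b) for the levels $s\le t_c-r_1$. Choose $r<\varepsilon^2$ so that
$$2r\le r_1,\qquad3r\le\min\{r_2,\,c_0,\,t-t_c\}.$$
This is possible uniformly, since $\rho\ge1+\varepsilon$ gives $t-t_c\ge c$. Choose $\theta_0^2\le r$ so that $\phi_s(\theta^2)\le\phi_s(0)+r/2$ for all $\theta\le\theta_0$ and $s\le T$.

*Early times.* Let $s\le t_c-r_1$. Lemma 2.3(b) gives w.h.p. $\Gamma(s,\sigma_1)<1$ and $\Gamma(s,\sigma_i)>2$ for $i\ge2$. Thus $\mathcal T_s$ is empty.

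*Times near $t_c$.* Let $t_c-r_1<s\le T$. Apply Lemma 2.3(a) with $w_0=w_s-n^{-1/5}$. With high probability $x_2\ge E_s-Cn^{-1/7}$. Either $x_1$ satisfies the same bound, or $w_s>0$ and $x_1\le\phi_s(0)+r/2+Cn^{-1/7}$. In the latter case $s<t_c$ and $1\notin\mathcal T_s$. In both cases,
$$i\in\mathcal T_s\quad\Longrightarrow\quad E_s-Cn^{-1/7}\le x_i\le E_s+2r.$$

Cover $[E_s,E_s+2r]$ by consecutive disjoint intervals of length $h$, and extend the first to the left by $Cn^{-1/7}$. Let $I$ be the set of indices belonging to one interval. Then $|I|\ge cnh^{3/2}$, and $c^-_{ij}\ge c/(nh^2)$ for distinct $i,j\in I$. Hence
$$\begin{aligned}\sum_{i\in I}v_i^2&=\frac1{|I|}\Big(\sum_{i\in I}v_i\Big)^2+\frac1{|I|}\sum_{\substack{i<j\\ i,j\in I}}(v_i-v_j)^2\\&\le\frac C{nh^{3/2}}\Big(\sum_{i\in I}|v_i|\Big)^2+Ch^{1/2}\sum_{\substack{i<j\\ i,j\in I}}c^-_{ij}(v_i-v_j)^2.\end{aligned}$$
Summing over the intervals gives (5.5). □

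### 7.5 Proof of Lemma 5.2

**Proof** For $k\ge1$ put $\alpha_k=1+1/k$. Let $S_k:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\alpha_{k+1}]$ and to $1$ on $[\alpha_k,\infty)$, with $|S_k'|\le Ck^2$ and $|S_k''|\le Ck^4$. Define
$$\chi^{(k)}(s,\sigma)=1-\Big[1-S_k\Big(\frac{\sigma^2-\phi_s(0)}r\Big)\Big]\Big[1-S_k\Big(\frac{s-t_c}r\Big)\Big].$$
This function is $0$ where $\Gamma\le\alpha_{k+1}$ and $1$ where $\Gamma\ge\alpha_k$. Its first and second derivatives are $O(k^2)$ and $O(k^4)$. They are supported where $1\le\Gamma\le2$ and $\chi^{(k+1)}=1$.

Put $v_i^{(k)}=\chi^{(k)}(s,\sigma_i)u_i$. Then $v^{(k)}(0)=0$, $v^{(k)}(T)=u(T)$ and $\|v^{(k)}\|_1\le1$. Fix $k$, and write $v=v^{(k)}$, $\chi_i=\chi^{(k)}(s,\sigma_i)$ and $\chi_i'=\partial_\sigma\chi^{(k)}(s,\sigma_i)$. By Itô's formula, the drift of $\|v\|^2=\sum\chi_i^2u_i^2$ has three parts.

The first part is $2\sum\chi_i^2u_i\dot u_i$. We use (5.4) and the identity
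$$(u_i\pm u_j)(\chi_i^2u_i\pm\chi_j^2u_j)=(v_i\pm v_j)^2\pm u_iu_j(\chi_i-\chi_j)^2.$$
Since $c^\pm_{ij}(\chi_i-\chi_j)^2\le Ck^4/n$ and $\|u\|_1\le1$, this part is at most
$$-2\mathcal D(v)+Ck^4/n.\tag{7.4}$$

The second part comes from the terms $(\sigma_i-\sigma_j)^{-1}$ in (5.2). It equals
$$\frac1n\sum_{i<j}\frac{\chi_i'u_iv_i-\chi_j'u_jv_j}{\sigma_i-\sigma_j}=\frac1n\sum_{i<j}\frac{(v_i-v_j)(\chi_i'u_i+\chi_j'u_j)+u_iu_j(\chi_i'\chi_j-\chi_j'\chi_i)}{\sigma_i-\sigma_j}.$$
Apply $xy\le(x^2+y^2)/2$ to the first product. For the second, use $|\chi_i'\chi_j-\chi_j'\chi_i|\le Ck^4|\sigma_i-\sigma_j|$. This part is then at most
$$\mathcal D(v)+\sum_i(\chi_i'u_i)^2+Ck^4/n.\tag{7.5}$$

The third part consists of the time derivative of the cutoff, the Itô correction, and the remaining drift in (5.2). That drift is at most $C/\sigma_i$, and $\sigma_i^2\ge r$ wherever $\chi_i'\ne0$. Hence this part, like the middle term of (7.5), is at most $Ck^4\sum_{i\in\mathcal T_s}(v_i^{(k+1)})^2$.

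The martingale term has a bounded integrand. Define
$$D_k=\mathbb E\|u(T)\|^2+\mathbb E\int_0^T\mathcal D(v^{(k)})\,ds.$$
Adding the three bounds and integrating gives
$$D_k\le Ck^4\Bigg(\frac1n+\mathbb E\int_0^T\sum_{i\in\mathcal T_s}\big(v_i^{(k+1)}\big)^2ds\Bigg).\tag{7.6}$$
In particular, $D_k\le Ck^4$.

Let $k_*=\lceil2\log_2n\rceil$. For $k<k_*$, apply Lemma 5.1 in (7.6) with $h=ck^{-8}$ and $c$ sufficiently small. This value of $h$ is admissible for large $n$. On the exceptional event of that lemma, bound the sum by $1$. We obtain
$$D_k\le\frac12D_{k+1}+\frac{Ck^{16}}n.$$
Iterating gives
$$\mathbb E\|u(T)\|^2\le D_1\le C2^{-k_*}k_*^4+\frac Cn\sum_{k\ge1}2^{-k}k^{16}\le\frac Cn.\qquad\square$$
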